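# A Short Convergence Proof for Generalized SignSGD under Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Crawshaw, Liu, Orabona, Zhang, and Zhuang proved that Generalized SignSGD, an Adam-like method without clipping, converges with high probability on coordinate-wise $(\boldsymbol L_0,\boldsymbol L_1)$-smooth functions. Their proof bounds individual updates from below, which requires an induction to control all past gradients. We give a short proof that uses only a sum over time. For every real sequence, dividing by its moving root mean square preserves at least two thirds of the total correlation obtained by taking signs. With this elementary fact, the usual analysis of SignSGD with momentum covers the whole family in one argument. The only result we quote is the Azuma–Hoeffding inequality. We recover both guarantees of the original theorem in a stronger form: the bound holds for the average gradient norm, for every $\beta_2\in[0,1)$, and without bounded gradients on a sub-level set.

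## 1 Introduction

The $(L_0,L_1)$-smoothness condition of Zhang et al. [17] lets the curvature of a function grow with its gradient. Crawshaw et al. [3] introduced a coordinate-wise version of it and studied Generalized SignSGD in that setting. This method divides the momentum $m_t$ by $\sqrt{v_t}$, where $v_t$ is a moving average of $m_t^2$ with parameter $\beta_2$. Their main theorem gives a high-probability rate of $\tilde O(T^{-1/4})$.

For $\beta_2=0$, the direction is $\operatorname{sign}(m_t)$, whose inner product with $m_t$ is exactly $\|m_t\|_1$. For $\beta_2>0$, large past momenta can inflate $v_t$ and make the current step tiny. To handle this, the proof in [3] splits the history into a recent window and a remote past, and compares each recent momentum with the current one. A case analysis then shows that either a partial derivative is small or its update is large. The remote past is controlled by an induction that keeps the iterates in a sub-level set up to a stopping time. In total, the argument uses a descent lemma, nine further lemmas, and separate proofs for $\beta_2=0$ and general $\beta_2$.

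Our **main contribution** is a proof with no windows, coordinate case analysis, or induction on the trajectory. A step can be tiny relative to $\operatorname{sign}(m_t)$ only after larger momenta have occurred, and those momenta have already contributed progress. Precisely, along every trajectory,

$$\sum_{t=1}^T\|m_t\|_1\le\frac32\sum_{t=1}^T\Big\langle m_t,\frac{m_t}{\sqrt{v_t}}\Big\rangle .$$

This takes a few lines to prove and involves neither the objective nor the noise. What remains is a descent lemma and a bound on the momentum error, both of which are already needed for $\beta_2=0$. As a **by-product**, two hypotheses and several error terms disappear from the theorem.

Section 2 reviews earlier work and the origin of our tools. Section 3 fixes the assumptions. Section 4 states the theorem, deduces the original one, and proves it from three lemmas, whose complete proofs are in the Appendix. Section 5 discusses limitations.

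**Notations** We write $[d]=\{1,\dots,d\}$ and $\partial_jF=\partial F/\partial x_j$. Squares, roots, signs, and quotients of vectors are taken coordinate-wise. We set $0/0=0$ in the update and $0^0=1$ in geometric sums. An unqualified $\sum_t$ runs over $t\in[T]$.

## 2 Related Works

**Generalized SignSGD** The result we reprove is Theorem 1 of [3]. Its pointwise bound on the updates adapts an argument of Zou et al. [20], and the same proof appears in Zhuang's thesis [19]. We know of no other proof of this theorem that covers $\beta_2>0$.

**Sign and Normalized Methods with Momentum** The case $\beta_2=0$ is the Signum method of Bernstein et al. [2]. Later analyses of sign methods include [12] and, under relaxed smoothness and heavy-tailed noise, [8, 15]. These do not involve the denominator $\sqrt{v_t}$. Our decomposition of the momentum error is that of Cutkosky and Mehta [4, 5]. Absorbing the gradient-dependent curvature into the sum of gradient norms follows [6, 16] and the $\beta_2=0$ proof in [3]. Bounding a gradient by the optimality gap through one trial step is also standard; see [10, 16].

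**Adam and RMSProp** Li et al. [10] and Jin et al. [7] analyze Adam under generalized smoothness by confining its trajectory to a well-behaved region. Peng et al. [11] give a short analysis that views Adam as sign descent, but their rates depend on a lower bound for the update magnitudes or their expectations.

Closest to our key lemma are Wang et al. [13], Li, Dong, and Lin [9], Zhang, Zhou, and Zou [18], and Xie et al. [14]. They bound the accumulated denominators in expectation and then use Cauchy–Schwarz or Hölder to pass from preconditioned squared gradients to gradient norms. Lemma 2 is a deterministic form of this device, and we do not claim the device as new. Our observation is that in Generalized SignSGD it applies directly to the momentum, because the same sequence feeds the numerator and the denominator. No surrogate denominator or expectation is then needed.

## 3 Settings and Preliminaries

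We minimize $F:\mathbb R^d\to\mathbb R$ using stochastic gradients $g_t$ at iterates $x_t$. The assumptions are those of [3], except that we do not need second derivatives.

**Assumption 1.** $F$ is differentiable and $F^*:=\inf F>-\infty$.

**Assumption 2.** There are $\boldsymbol L_0,\boldsymbol L_1\in[0,\infty)^d$ such that, whenever $\|\boldsymbol L_1\|_\infty\|y-x\|_2\le1$,

$$|\partial_jF(y)-\partial_jF(x)|\le\Big(\frac{L_{0,j}}{\sqrt d}+L_{1,j}|\partial_jF(x)|\Big)\|y-x\|_2\qquad\text{for all }j\in[d].$$

**Assumption 3.** The noise $\zeta_t:=g_t-\nabla F(x_t)$ has mean zero given the past, and $|\zeta_{t,j}|\le\sigma_j$ almost surely, for constants $\sigma_j>0$.

Throughout, we abbreviate

$$L=\|\boldsymbol L_0\|_1,\qquad K=\sqrt d\,\|\boldsymbol L_1\|_\infty,\qquad \sigma=\sum_{j=1}^d\sigma_j .$$

We take $L>0$, as the step size of [3] requires. Assumption 2 enters only through the next lemma, a norm version of the descent lemma in [3].

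**Lemma 1.** *If $\|y-x\|_\infty\le h$ and $Kh\le1$, then*

$$\|\nabla F(y)-\nabla F(x)\|_1\le\big(L+K\|\nabla F(x)\|_1\big)h,\tag{1}$$

$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\big(L+K\|\nabla F(x)\|_1\big)h^2.\tag{2}$$

## 4 The Generalized SignSGD Algorithm

**Algorithm 1** (Generalized SignSGD [3]). Given $x_1,\beta_1,\beta_2,\eta$, set $m_0=v_0=0$. For $t=1,\dots,T$, draw $g_t$ and set

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)m_t^2,\\
u_t&=m_t/\sqrt{v_t}, & x_{t+1}&=x_t-\eta u_t .
\end{aligned}
$$

Let $\Delta>0$ be any upper bound on $F(x_1)-F^*$. We keep the hyperparameters of [3]:

$$\alpha=\min\Big(\frac{\sqrt{L\Delta}}{\sigma\sqrt T},1\Big),\qquad\beta_1=1-\alpha,\qquad\eta=\sqrt{\frac{\Delta\alpha}{LT}} .\tag{3}$$

The rate will be expressed through

$$r:=\sqrt{\frac{L\Delta}{\alpha T}}=\max\bigg(\frac{(L\Delta\sigma^2)^{1/4}}{T^{1/4}},\ \frac{\sqrt{L\Delta}}{\sqrt T}\bigg).\tag{4}$$

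### 4.1 Convergence Analysis

**Theorem 1.** *Let Assumptions 1–3 hold, let $\beta_2\in[0,1)$ and $\delta\in(0,1)$, and suppose*

$$T\ge\max\bigg(\frac{100\,\Delta K^2}{(1-\beta_2)^2L},\ \frac{10^4\,\Delta\sigma^2K^4}{(1-\beta_2)^4L^3}\bigg).\tag{5}$$

*With probability at least $1-\delta$, Algorithm 1 with the parameters (3) satisfies*

$$\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|_1\le\Bigg(\frac{15}{1-\beta_2}+6\sqrt{\frac{\log(2dT/\delta)}{1-\beta_2}}\Bigg)\,r .$$

We first check that this contains the original theorem in full.

**Corollary 1** (Theorem 1 of [3]). *Let Assumptions 1–3 hold and use the parameters (3). Suppose that each $M_j:=\sup\{|\partial_jF(x)|:F(x)\le F(x_1)\}$ is finite, that $\rho:=1-\sqrt{\beta_2}/\beta_1>0$, and that*

$$T\ge\max\bigg(\frac{100\,\Delta K^2}{(1-\beta_2)\rho^2L},\ \frac{10^4\,\Delta\sigma^2K^4}{(1-\beta_2)^2\rho^4L^3}\bigg).$$

*(For $\beta_1=0$, the condition on $\rho$ is read as $\beta_2=0$ and $\rho=1$.) Put $\ell=\log(dT/\delta)$. With probability at least $1-\delta$,*

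$$
\begin{aligned}
\min_{t\in[T]}\|\nabla F(x_t)\|_1=O\bigg(&\frac{\sqrt\ell\,(L\Delta\sigma^2)^{1/4}}{\rho\sqrt{1-\beta_2}\,T^{1/4}}+\frac{\ell\sqrt{L\Delta}}{\rho\sqrt T}\\
&+\frac{\|M\|_1+\sigma}{\rho}\exp\Big(-\frac{\sqrt{1-\beta_2}\,L^{3/4}T^{1/4}}{K\sigma^{1/2}\Delta^{1/4}}\Big)+\frac{\|\nabla F(x_1)\|_1}{T}\bigg),
\end{aligned}
$$

*and, if $\beta_2=0$,*

$$\min_{t\in[T]}\|\nabla F(x_t)\|_1=O\bigg(\frac{\sqrt\ell\,(L\Delta\sigma^2)^{1/4}}{T^{1/4}}+\frac{\ell\sqrt{L\Delta}}{\sqrt T}+\frac{\|\nabla F(x_1)\|_1}{\sqrt T}\Big(\frac1{\sqrt T}+\frac{\sigma}{\sqrt{L\Delta}}\Big)+\frac\sigma T\bigg).$$

*Proof.* Both bounds are trivial for $T=1$, so assume $T\ge2$ and hence $\ell\ge\log2$. Since $\rho\le1-\sqrt{\beta_2}\le1-\beta_2$, the condition on $T$ implies (5), and the bound of Theorem 1 is $O(\sqrt\ell\,r/\rho)$. By (4), the first two terms of each display already dominate this quantity. For the second display, note that $\rho=1$. ∎

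**Remark 1** Theorem 1 needs neither $M_j<\infty$ nor $\sqrt{\beta_2}<\beta_1$. It also controls the average gradient norm for every $\beta_2$, which [3] obtains only for $\beta_2=0$.

We now set up the proof. Write

$$\gamma=\sqrt{1-\beta_2},\qquad G_t=\|\nabla F(x_t)\|_1,\qquad S=\sum_tG_t,\qquad E=\sum_t\|m_t-\nabla F(x_t)\|_1 .$$

The hyperparameters are used only through

$$\frac{\Delta}{\eta T}=\frac{L\eta}{\alpha}=r,\qquad\sigma\sqrt\alpha\le r,\qquad\frac{K\eta}{\alpha}=\frac{Kr}{L}\le\frac{\gamma^2}{10}.\tag{6}$$

The first two relations follow from (3). The last is (5) rearranged, with one condition on $T$ for each entry of the maximum in (4).

The next lemma contains everything we need to know about $v_t$.

**Lemma 2.** *Let $m_1,\dots,m_T\in\mathbb R^d$ be arbitrary, and define $v_t,u_t$ as in Algorithm 1. Then $\|u_t\|_\infty\le1/\gamma$ and*

$$\sum_t\|m_t\|_1\le\frac32\sum_t\langle m_t,u_t\rangle .$$

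In particular, $\|x_{t+1}-x_t\|_\infty\le\eta/\gamma$. Since $K\eta/\gamma\le1$ by (6), Lemma 1 applies to consecutive iterates with $h=\eta/\gamma$. The resulting curvature terms are multiples of a single quantity, which (6) bounds:

$$H:=\frac{\eta}{\alpha\gamma^2}\sum_t(L+KG_t)\le\frac{rT}{\gamma^2}+\frac S{10}.\tag{7}$$

**Lemma 3.** *In the setting of Theorem 1, let $\lambda=\sqrt{2\log(2dT/\delta)}$. With probability at least $1-\delta$,*

$$E\le2rT+\gamma H+\lambda rT .$$

The three terms come from the initialization $m_0=0$, the drift of the gradient, and the noise.

*Proof of Theorem 1.* Apply (2) to each step, sum over $t$, and divide by $\eta$. As $F(x_1)-F(x_{T+1})\le\Delta$ and $\alpha\le1$,

$$\sum_t\langle\nabla F(x_t),u_t\rangle\le\frac\Delta\eta+\frac{\eta}{2\gamma^2}\sum_t(L+KG_t)\le rT+\frac H2 .$$

Since $\|u_t\|_\infty\le1/\gamma$, replacing $\nabla F(x_t)$ by $m_t$ changes the left side by at most $E/\gamma$. The triangle inequality, Lemma 2, and $\gamma\le1$ therefore give

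$$S\le E+\sum_t\|m_t\|_1\le E+\frac32\Big(rT+\frac H2+\frac E\gamma\Big)\le\frac32rT+\frac34H+\frac{5}{2\gamma}E .$$

On the event of Lemma 3, we substitute the bound on $E$ and then (7):

$$S\le\Big(\frac32+\frac5\gamma+\frac{5\lambda}{2\gamma}\Big)rT+\frac{13}4H\le\Big(\frac{10}{\gamma^2}+\frac{5\lambda}{2\gamma}\Big)rT+\frac S3 .$$

Hence $S/T\le\big(15/\gamma^2+15\lambda/(4\gamma)\big)r$. The theorem follows because $15\sqrt2/4<6$. ∎

## 5 Conclusion and Limitations

After summing over time, the direction of Generalized SignSGD correlates with the momentum at least two thirds as well as the sign does. The convergence theorem of [3] thus needs just one elementary inequality beyond the tools used for SignSGD with momentum.

**Limitations** First, Lemma 2 requires $v_t$ to average the squares of the numerator, so the proof does not cover Adam itself. Second, the bound still worsens as $\beta_2\to1$. This comes only from the estimate $\|u_t\|_\infty\le1/\gamma$, and we do not claim that the dependence is optimal. Finally, as in [3], $\eta$ and $\beta_1$ depend on $T$ and on the problem constants.

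## A Appendix

### A.1 Proof of Lemma 1

We have $\|y-x\|_2\le\sqrt d\,h$, so Assumption 2 applies. Summing it over $j$ gives (1). For (2), write

$$F(y)-F(x)-\langle\nabla F(x),y-x\rangle=\int_0^1\langle\nabla F(x+s(y-x))-\nabla F(x),\,y-x\rangle\,ds .$$

By (1) with $sh$ in place of $h$, the integrand is at most $s\,(L+K\|\nabla F(x)\|_1)h^2$. ∎

### A.2 Proof of Lemma 2

It suffices to treat one coordinate. Put $w_t=\sqrt{v_t}$ and $b=\sqrt{\beta_2}$, so that

$$w_t^2=b^2w_{t-1}^2+\gamma^2m_t^2 .$$

This gives $\gamma|m_t|\le w_t$, hence $|u_t|\le1/\gamma$ and $m_t=w_tu_t$. It also gives $bw_{t-1}\le w_t$. Dividing the recursion by $w_t$ and using $\gamma^2=1-b^2\le2(1-b)$, we obtain

$$w_t\le b\,w_{t-1}+2(1-b)\,m_tu_t ,$$

which is also true when $w_t=0$. As $w_0=0$, we have $\sum_tw_{t-1}\le\sum_tw_t$, so summing over $t$ yields $\sum_tw_t\le2\sum_tm_tu_t$. Finally, $|u_t|\le(1+u_t^2)/2$ gives

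$$\sum_t|m_t|=\sum_tw_t|u_t|\le\frac12\sum_t(w_t+m_tu_t)\le\frac32\sum_tm_tu_t .\qquad∎$$

### A.3 Proof of Lemma 3

We use the Azuma–Hoeffding inequality [1]: if $X_1,\dots,X_n$ are real martingale differences with $|X_s|\le c_s$ almost surely, for constants with $\sum_sc_s^2\le c^2$, then $\mathbb P(|\sum_sX_s|>\lambda c)\le2e^{-\lambda^2/2}$ for all $\lambda,c>0$.

Let $\epsilon_t=m_t-\nabla F(x_t)$. The momentum update gives $\epsilon_1=-\beta_1\nabla F(x_1)+\alpha\zeta_1$ and

$$\epsilon_{t+1}=\beta_1\epsilon_t+\beta_1\big(\nabla F(x_t)-\nabla F(x_{t+1})\big)+\alpha\zeta_{t+1}.$$

Unrolling,

$$\epsilon_t=-\beta_1^t\nabla F(x_1)+\sum_{s=1}^{t-1}\beta_1^{t-s}\big(\nabla F(x_s)-\nabla F(x_{s+1})\big)+\alpha\sum_{s=1}^t\beta_1^{t-s}\zeta_s .$$

We bound the contribution of each term to $E=\sum_t\|\epsilon_t\|_1$, using $\sum_{k\ge0}\beta_1^k=1/\alpha$.

**Initialization.** Take $h=\eta/\alpha$, so that $Kh\le1/10$ by (6). Applying (2) with $x=x_1$ and $y=x_1-h\operatorname{sign}(\nabla F(x_1))$ gives

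$$-\Delta\le-hG_1+\tfrac12(L+KG_1)h^2 .$$

Thus $\frac{19}{20}G_1\le\Delta/h+Lh/2=r(\alpha T+\frac12)$. The first term therefore contributes

$$G_1\sum_t\beta_1^t\le\frac{20}{19}\,r\Big(\alpha T+\frac12\Big)\min\Big(\frac1\alpha,T\Big)\le\frac{30}{19}\,rT\le2rT .$$

**Drift.** Apply (1) with $h=\eta/\gamma$ and exchange the sums over $t$ and $s$. The second term contributes at most

$$\frac1\alpha\sum_{s=1}^{T}(L+KG_s)\frac\eta\gamma=\gamma H .$$

**Noise.** Fix $t$ and $j$. The variables $\alpha\beta_1^{t-s}\zeta_{s,j}$, $s\in[t]$, are martingale differences bounded by $c_s=\alpha\beta_1^{t-s}\sigma_j$, and $\sum_sc_s^2\le\alpha\sigma_j^2$. By Azuma–Hoeffding and a union bound, with probability at least $1-2dTe^{-\lambda^2/2}=1-\delta$,

$$\Big|\alpha\sum_{s=1}^t\beta_1^{t-s}\zeta_{s,j}\Big|\le\lambda\sqrt\alpha\,\sigma_j\qquad\text{for all }t\in[T],\ j\in[d].$$

On this event, the third term contributes at most $\lambda\sqrt\alpha\,\sigma T\le\lambda rT$, by (6). Adding the three contributions proves the lemma. ∎
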